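\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Trading Coding Gain for Fewer Files\\ in Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each file of a MapReduce job is mapped on exactly $r$ of $K$ servers, coded multicasting can divide the Shuffle traffic by $r$. Konstantinidis and Ramamoorthy used resolvable designs to obtain the gain $r-1$ with $(K/r)^{r-1}$ files, and asked whether this number can be reduced while the load stays low. In this work, we determine the tradeoff between the gain and the number of files, up to a polylogarithmic factor in the exponent. We use the standard model, in which the Reduce functions are shared equally and arbitrary intermediate values have to be delivered. For $2\le r\le K/2$ and $1\le c\le r-1$, the least number of files $N$ with which a storage-balanced scheme attains the gain $r-c$ satisfies
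\[
\Omega\Big(\frac rc\log\frac Kr\Big)\le \log N\le O\Big(\frac rc\log^5K\log\log K\Big).
\]
Thus, when $K/r$ is fixed, a polylogarithmic additive loss in a gain of order $K$ already makes the number of files subexponential. Our scheme uses only XOR multicasts, whereas the lower bound covers every Shuffle protocol, including nonlinear and interactive ones. It shows that at the gain $r-1$ itself, resolvable designs are optimal up to an absolute constant factor in the exponent.
\end{abstract}

\begin{IEEEkeywords}
MapReduce, coded multicasting, communication load, subpacketization, placement delivery arrays, converse bounds.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A MapReduce job runs in three phases. The data set is divided into $N$ files, from which $K$ servers compute intermediate values in the \emph{Map} phase. The \emph{Shuffle} phase brings each value to the server that needs it, and the \emph{Reduce} phase produces the outputs. For many jobs the second phase is the bottleneck.

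Li et al. \cite{LiMYA18} showed that redundant computation relieves it. If every file is mapped on $r$ servers, coded transmissions make the traffic $r$ times smaller than that of an uncoded Shuffle with the same placement. We call this factor the \emph{gain}. Their scheme needs $\binom Kr$ files. Konstantinidis and Ramamoorthy \cite{KR} demonstrated that such a fine division is costly in practice. For $r$ dividing $K$, they obtained the gain $r-1$ with $(K/r)^{r-1}$ files. This is still exponential in $K$ when each server stores a fixed fraction of the data, and they left a further reduction as an open problem.

In this work, we ask how many files are needed for the gain $r-c$, for an arbitrary loss $c\ge1$ and $r\le K/2$. The answer is that $\log N$ equals $r/c$, up to a factor polylogarithmic in $K$. In the constructions from linear codes, a loss of $c$ is roughly \emph{subtracted} from the exponent of $N$. We show that it can be made to \emph{divide} the exponent, apart from that factor, and that no way of delivering independent intermediate values does substantially better.

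\section{Background, Related Work and Summary of Contributions}
\label{sec:related}

The problem is closely tied to that of subpacketization in coded caching \cite{MN14}. The caching counterparts of the scheme in \cite{KR} are due to Yan et al. \cite{YanCTC17}, who introduced placement delivery arrays (PDAs), and to Tang and Ramamoorthy \cite{TangR18}. The latter also use codes of lower rate, for which a loss of $c$ leaves about $(K/r)^{r-c}$ or more subfiles. Subexponential schemes were obtained from hypergraphs \cite{SZG18}, from dense Ruzsa--Szemer\'edi graphs \cite{STD17} and from projective geometry \cite{CKSB21}. They give up a constant or a growing factor of the gain.

The closest constructions come from graph theory. Fischer et al. \cite{FLN02} used nearly orthogonal vectors to build graphs with many induced matchings of linear size. Goel et al. \cite{GKK12} made each matching cover almost half of the vertices; see also the recent extension in \cite{AJX26}. Read as PDAs, these graphs give the gain $(1-\varepsilon)r$ with $K^{O(\log\log K)}$ files, for fixed $\varepsilon$ and $r$ close to $K/2$. We do not claim that case as new. However, $K$ unit vectors with inner products at most $\varepsilon$ in absolute value need dimension at least $K/(1+K\varepsilon^2)$ \cite{Alon09}. Used directly, this method therefore gives exponentially many files once $c$ is of order $\sqrt K$ or less. We use it only to obtain a small and rather inefficient building block.

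On the converse side, a regular PDA with the largest possible gain needs $\binom Kr$ rows \cite{YanCTC17}, and PDAs of constant rate cannot have linear size \cite{SZG18}. Cheng et al. \cite{CHWW25} bound the load at a fixed subpacketization by working with the associated PDA, and give an optimality result for the partition scheme of \cite{YanCTC17}. For general delivery, Chittoor et al. \cite{CKSB21} sharpen the index coding bound of \cite{WTP16} by rounding terms that depend on the subpacketization. We are not aware of an earlier bound that is exponential in $r/c$ and holds for every delivery scheme.

\subsection{Summary of contributions}

All statements refer to the model of Section \ref{sec:formulation}, with $2\le r\le K/2$ and $1\le c\le r-1$.

\begin{itemize}
\item We give a procedure that turns a small design, whose gain is only within a constant \emph{factor} of the optimum, into a large design whose loss is \emph{additive}. It yields the gain $r-c$ with $\log N=O(\frac rc\log^4\frac Kc\log K\log\log K)$. We do not need $r$ to divide $K$.
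\item We prove that every balanced scheme with gain at least $r-c$ has $\log N=\Omega(\frac rc\log\frac Kr)$. Nothing is assumed about the form of the transmissions, and balance is not needed when $c\le r/128$.
\item Together, these results answer the question of \cite{KR} up to a polylogarithmic factor in the exponent. At the exact load of \cite{KR}, they determine $\log N$ up to a constant factor.
\end{itemize}

Our results concern the single-job problem and are asymptotic in nature. The constants are large, and we make no claim about running times on clusters of present-day size.

\section{Preliminaries}
\label{sec:prelim}

We write $[K]=\{1,\dots,K\}$. The symbol $\log$ denotes the binary logarithm, and implied constants are absolute unless a parameter is said to be fixed.

\subsection{Primer on multicast designs}

The following structure is a PDA \cite{YanCTC17} in which the number of stars is prescribed for each row instead of each column.

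\begin{definition}
\label{def:design}
A \emph{$(K,r)$ multicast design} consists of
\begin{enumerate}
\item a finite set $\calF$ of \emph{files}, with an $r$-element set $T(f)\subset[K]$ for each $f\in\calF$, and
\item a finite set $\calS$ of \emph{labels}, with a label $\lambda(f,k)\in\calS$ for each $f\in\calF$ and $k\notin T(f)$,
\end{enumerate}
such that $k'\in T(f)$ whenever $(f,k)\ne(f',k')$ and $\lambda(f,k)=\lambda(f',k')$. It is \emph{balanced} if every $k\in[K]$ lies in $T(f)$ for equally many $f$.
\end{definition}

The \emph{group} of a label $s$ is $G(s)=\{k:\lambda(f,k)=s\text{ for some }f\}$; it may be empty. By the definition, for $k\in G(s)$ the file $f$ with $\lambda(f,k)=s$ is unique, and
\begin{equation}
\label{eq:group}
G(s)\setminus\{k\}\subseteq T(f).
\end{equation}
In particular $|G(s)|\le r+1$. The \emph{mean group size} and the \emph{deficiency} of the design are
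\[
g=\frac1{|\calS|}\sum_{s\in\calS}|G(s)|=\frac{|\calF|(K-r)}{|\calS|}\qquad\text{and}\qquad d=r+1-g .
\]

\begin{example}
\label{ex:cdc}
Let the files be the $r$-subsets of $[K]$ and the labels be the $(r+1)$-subsets, with $T(f)=f$ and $\lambda(f,k)=f\cup\{k\}$. This balanced design has $d=0$ and underlies the scheme of \cite{LiMYA18}.
\end{example}

\begin{example}
Let $K=rq$ and index the servers by $[r]\times\mathbb Z_q$. The files are the $q^{r-1}$ codewords of the single parity-check code of length $r$, and $T(f)=\{(i,f_i):i\in[r]\}$. The labels are the remaining words, and $\lambda(f,(i,a))$ is $f$ with its $i$-th symbol changed to $a$. Every group has $r$ members, so $d=1$. This is the design of \cite{KR}.
\end{example}

\begin{observation}
\label{obs:balance}
Take $K$ copies of a design, with disjoint sets of files and labels, and shift the server indices of the $i$-th copy by $i$ modulo $K$. Their union is a balanced design with the same mean group size.
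\end{observation}

\subsection{Main shuffling algorithm}

Within a group we use the exchange of \cite{LiMYA18}, in the form given in \cite[Lemma 2]{KR}. Its short proof is recalled in the Appendix.

\begin{lemma}
\label{lem:shuffle}
Suppose that each of $\gamma\ge2$ servers wants a chunk of unit size that the other $\gamma-1$ possess. Then XOR multicasts of total size $\gamma/(\gamma-1)$ among these servers deliver all the chunks.
\end{lemma}

\subsection{A seed design}

Our building block has few files, but its groups are smaller than the best possible by a constant factor. It is a product of cyclic versions of the construction in \cite{FLN02,GKK12}. The proof is in the Appendix.

\begin{lemma}
\label{lem:seed}
For all integers $K\ge4$ and $1\le t\le K/2$, there is a balanced $(K,t)$ multicast design with files $\calF_0$, labels $\calS_0$ and mean group size $g_0\ge t/48$, such that $|\calF_0|\le|\calS_0|$ and
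\[
\log|\calS_0|=O\big(\log^3(K/t)\,\log K\,\log\log K\big).
\]
\end{lemma}

\section{Schemes With Fewer Files}
\label{sec:scheme}

\subsection{Overview of the method}

We take a seed design with $t$ much smaller than $r$. A label of the new design is a list of $O(r/t)$ seed labels, and its group is roughly the union of their groups. A new file is a list of the same kind in which a few positions are left \emph{open}, meaning that they hold seed files. To serve server $k$, we fill each open position with the seed label that serves $k$.

In the other positions, the servers that store the file are exactly the servers of the seed group, so no storage is wasted there. The inefficiency of the seed is paid only in the few open positions. This is why the loss is proportional to $t$, up to a logarithm, and not to $r$. Finally, every list is cut off at a point that depends on its contents, so that each file can be stored on exactly $r$ servers.

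\subsection{Problem formulation}
\label{sec:formulation}

We use the single-job model of \cite{LiMYA18,KR}. There are $N$ equal-sized files and $Q$ output functions, where $K$ divides $Q$, and each server reduces $Q/K$ of the functions. File $n$ is mapped on a set $T_n$ of exactly $r$ servers. Each of them obtains the $Q$ intermediate values of that file, which have $B$ bits each. Let $V_{k,n}$ be the concatenation of the values of file $n$ for the functions of server $k$. We call its size, $QB/K$ bits, one \emph{unit}.

In the Shuffle phase the servers take turns to broadcast messages of prescribed lengths. A message may be any function of the intermediate values of its sender and of the earlier messages. At the end, server $k$ must be able to recover $V_{k,n}$ for all $n$ from the messages and its own intermediate values, whatever the intermediate values are. As usual, a scheme may require $B$ to be divisible by a suitable integer.

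\begin{definition}
The \emph{communication load} $L$ is the number of bits broadcast, divided by $QNB$. The \emph{gain} is $(1-r/K)/L$; equivalently, it is $N(K-r)$ divided by the number of units broadcast. A scheme is \emph{balanced} if every server maps $rN/K$ files. We denote by $N^*(K,r,c)$ the least number of files in a balanced scheme with gain at least $r-c$, that is, with
\[
L\le\frac1{r-c}\Big(1-\frac rK\Big).
\]
\end{definition}

The result of \cite{KR} is that $N^*(K,r,1)\le(K/r)^{r-1}$ when $r$ divides $K$. Our main result is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0$ such that, for all integers $2\le r\le K/2$ and all $1\le c\le r-1$,
\[
10^{-4}\,\frac rc\,\log\frac Kr\;\le\;\log N^*(K,r,c)\;\le\;C_0\,\frac rc\,\log^4\Big(\frac Kc\Big)\log K\,\log\log K .
\]
\end{theorem}

We prove the upper bound in this section and the lower bound in Section \ref{sec:converse}.

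\subsection{From the seed design to protocol specification}
\label{sec:construction}

Let $r\le K/2$. Fix integers $t\ge1$ and $h\ge2100$, put
\[
w=h(t+1),\qquad P=\Big\lceil\frac{768\,r}{t+1}\Big\rceil,
\]
and assume that $2w\le r$. Take the $(K,t)$ design of Lemma \ref{lem:seed}, and write $T_0$, $\lambda_0$ and $G_0$ for its storage sets, labeling and groups. Recall that a seed group has at most $t+1$ members.

A \emph{list} is a sequence $f=(f_1,\dots,f_P)$ with entries in the disjoint union of $\calS_0$ and $\calF_0$. Its set of \emph{open} positions is $\calI(f)=\{i:f_i\in\calF_0\}$. For $0\le p\le P$, let
\[
U_p(f)=\bigcup_{i\le p,\ i\notin\calI(f)}G_0(f_i).
\]
The \emph{cutoff} $\kappa(f)$ is the largest $p\in\{0,\dots,P\}$ with $|U_p(f)|\le r-w$. The new design is defined as follows.

\begin{itemize}
\item \emph{Labels.} We let $\calS=\calS_0^P$, the set of lists with no open position.
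\item \emph{Files.} We let $\calF$ be the set of lists $f$ with $1\le|\calI(f)|\le h$ and $|U_{\max\calI(f)}(f)|\le r-2w$.
\item \emph{Placement.} For $f\in\calF$, the set
\[
T'(f)=U_{\kappa(f)}(f)\cup\bigcup_{i\in\calI(f)}T_0(f_i)
\]
has at most $r-w+ht\le r$ elements. We let $T(f)$ be any $r$-element subset of $[K]$ containing it.
\item \emph{Labeling.} For $k\notin T'(f)$, we let $\lambda(f,k)$ be the list obtained from $f$ by replacing $f_i$ with $\lambda_0(f_i,k)$ for every $i\in\calI(f)$. The design uses these labels for $k\notin T(f)$.
\end{itemize}

\begin{example}
To illustrate the labeling, use Example \ref{ex:cdc} with $t=1$ as the seed, so that seed files are single servers and seed labels are pairs. Let a file begin with $(\{1,2\},\{3\},\{2,4\},\{5\},\dots)$, where only positions $2$ and $4$ are open. If server $9$ does not store it, the corresponding label begins with $(\{1,2\},\{3,9\},\{2,4\},\{5,9\},\dots)$. Servers $1,\dots,5$ all store the file, so they can cancel the value meant for server $9$. The file is recovered from the label by reopening the positions, up to the cutoff, in which $9$ occurs.
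\end{example}

Algorithm \ref{alg:protocol} turns any multicast design into a protocol.

\begin{algorithm}[t]
\KwIn{A $(K,r)$ multicast design, a data set and $Q$ functions.}
Divide the data set into equal files indexed by $\calF$, and map file $f$ on the servers in $T(f)$.\\
\For{each label $s\in\calS$}{
For $k\in G(s)$, let $f^{(k)}$ be the file with $\lambda(f^{(k)},k)=s$.\\
If $|G(s)|\ge2$, exchange the chunks $V_{k,f^{(k)}}$, $k\in G(s)$, by Lemma \ref{lem:shuffle}.\\
If $G(s)=\{k\}$, let a server in $T(f^{(k)})$ send $V_{k,f^{(k)}}$ uncoded.
}
Each server reduces its $Q/K$ functions.
\caption{Protocol for a multicast design.}
\label{alg:protocol}
\end{algorithm}

\subsection{Proof of correctness and communication load analysis}

We first relate the gain to the deficiency. The groups need not have equal sizes.

\begin{lemma}
\label{lem:gain}
For a $(K,r)$ multicast design with deficiency $d<r+1$, Algorithm \ref{alg:protocol} is correct and has gain at least $r-2d$.
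\end{lemma}

\begin{proof}
Every missing value has a label, and by \eqref{eq:group} each group satisfies the hypothesis of Lemma \ref{lem:shuffle}. This proves correctness. For $2\le\gamma\le r+1$ we have $(\gamma-1)(r+2-\gamma)\ge r$. Hence a group of size $\gamma$ costs
\[
1+\frac1{\gamma-1}\le\frac{2r+2-\gamma}{r}
\]
units. The right side also bounds the cost when $\gamma\le1$. The total is at most $|\calS|(2r+2-g)/r$ units, so the gain is at least
\[
\frac{rg}{2r+2-g}=r-\frac{2dr}{r+1+d}\ge r-2d. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:valid}
The construction of Section \ref{sec:construction} is a $(K,r)$ multicast design.
\end{lemma}

\begin{proof}
Let $\sigma=\lambda(f,k)$. Filling at most $h$ open positions adds at most $w$ servers, so for every $p$,
\begin{equation}
\label{eq:sandwich}
U_p(f)\subseteq U_p(\sigma)\qquad\text{and}\qquad|U_p(\sigma)|\le|U_p(f)|+w.
\end{equation}
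By the definition of $\calF$, this gives $\max\calI(f)\le\kappa(\sigma)\le\kappa(f)$.

Consider a position $i\le\kappa(\sigma)$. If it is not open in $f$, then $G_0(\sigma_i)\subseteq T'(f)$, and so $k\notin G_0(\sigma_i)$. If it is open, then $k\in G_0(\sigma_i)$, and $G_0(\sigma_i)\setminus\{k\}\subseteq T_0(f_i)$ by \eqref{eq:group}. Therefore
\begin{gather}
\calI(f)=\{i\le\kappa(\sigma):k\in G_0(\sigma_i)\},\label{eq:open}\\
k\in U_{\kappa(\sigma)}(\sigma)\subseteq T'(f)\cup\{k\}.\label{eq:cover}
\end{gather}
Now suppose that $\lambda(f',k')=\sigma$ as well. If $k'=k$, then $f$ and $f'$ have the same open positions by \eqref{eq:open}. In each of them the seed file is determined by $\sigma_i$ and $k$, so $f'=f$. If $k'\ne k$, then \eqref{eq:cover}, applied to both pairs, gives $k'\in T'(f)\subseteq T(f)$.
\end{proof}

\begin{lemma}
\label{lem:deficiency}
The deficiency of this design is at most $15w+r2^{-h}$.
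\end{lemma}

\begin{proof}
For a label $\sigma$, let $a_i=|U_i(\sigma)|$. Then $a_0=0$ and $0\le a_i-a_{i-1}\le t+1\le w$. Call position $i$ \emph{early} if $a_i\le r-2w$, and a \emph{border} position if $r-2w<a_i\le r$. Say that $k$ \emph{occurs} at $i$ if $k\in G_0(\sigma_i)$. A pair $(\sigma,k)$ is \emph{good} if
\begin{enumerate}
\item[(i)] $a_P>r$,
\item[(ii)] $k$ occurs at no border position, and
\item[(iii)] $k$ occurs at one or more, but at most $h$, early positions.
\end{enumerate}

\emph{Good pairs give files.} Let $(\sigma,k)$ be good. At every early position $i$ where $k$ occurs, replace $\sigma_i$ by the seed file $f_i$ with $\lambda_0(f_i,k)=\sigma_i$. By (iii), the resulting list $f$ belongs to $\calF$ and satisfies \eqref{eq:sandwich}. Hence $a_{\kappa(f)}\le r$, and every position up to $\kappa(f)$ is an early or a border position. By (ii), and since all early occurrences were opened, $k\notin U_{\kappa(f)}(f)$. Also $k\notin T_0(f_i)$ for each open $i$. Thus $k\notin T'(f)$ and $\sigma=\lambda(f,k)$, which shows that the map $(\sigma,k)\mapsto(f,k)$ is injective.

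By (i) we have $\kappa(f)<P$, so the maximality of the cutoff gives $|U_{\kappa(f)}(f)|>r-2w$. Each file therefore arises from at most $K-r+2w$ good pairs. Let $\bar g$ be the expected number of $k$ such that $(\sigma,k)$ is good, for a uniformly random $\sigma\in\calS$. We have shown that $|\calS|\bar g\le|\calF|(K-r+2w)$. Since $K-r\ge r$, it follows that
\begin{equation}
\label{eq:gbar}
g\ge\frac{K-r}{K-r+2w}\,\bar g\ge\Big(1-\frac{2w}{r}\Big)\bar g .
\end{equation}

\emph{Good pairs are numerous.} The entries of $\sigma$ are independent. As the seed is balanced, each server occurs at a given position with probability exactly $g_0/K$. Consequently, whenever $a_{i-1}\le r$,
\begin{equation}
\label{eq:drift}
\E[a_i-a_{i-1}\mid\sigma_1,\dots,\sigma_{i-1}]=\frac{g_0}{K}(K-a_{i-1})\ge\frac{g_0}2\ge\frac{t+1}{192}.
\end{equation}
If (i) holds, more than $r-3w$ servers occur at early positions. We bound the three ways in which they can be lost.

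First, $e^{-\xi}\le1-\xi/2$ for $0\le\xi\le1$. So by \eqref{eq:drift}, the quantity $\E[e^{-a_i/(t+1)}\mathbf 1\{a_i\le r\}]$ is multiplied by at most $1-1/384$ when $i$ increases by one. This gives
\[
r\Pr[a_P\le r]\le r\,e^{r/(t+1)-P/384}\le r\,e^{-r/(t+1)}\le t+1\le w.
\]

Second, a border position $i$ satisfies $r-3w<a_{i-1}\le r$. This event, which we call $\mathcal E_i$, depends only on $\sigma_1,\dots,\sigma_{i-1}$. By \eqref{eq:drift}, the expected number of servers that occur at border positions is at most
\[
\sum_ig_0\Pr[\mathcal E_i]\le2\,\E\sum_i\mathbf 1_{\mathcal E_i}(a_i-a_{i-1})\le8w.
\]
The last step holds because the sum telescopes from a value above $r-3w$ to a value at most $r+w$.

Third, the number of occurrences of a fixed server is binomial with mean $\nu=Pg_0/K\le769r/K\le385$. The expected number of servers with more than $h$ occurrences is therefore at most
\[
K\frac{\nu^{h+1}}{(h+1)!}\le\frac{769\,r}{h+1}\Big(\frac{385e}{h}\Big)^h\le r2^{-h}.
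\]

Altogether $\bar g\ge r-12w-r2^{-h}$. By \eqref{eq:gbar} we get $g\ge r-14w-r2^{-h}$, and the lemma follows since $w\ge1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $h=2100+\lceil\log(r/c)\rceil$. Since $K/c>2$, we have $h=O(\log(K/c))$. If $c<64h$, use Example \ref{ex:cdc}. Its gain is $r$, and $\log N\le r\log K\le64h(r/c)\log K$.

Otherwise let $t=\lfloor c/(32h)\rfloor-1$. Then $t\ge\max\{1,c/(128h)\}$ and $w\le c/32$, so the construction applies. By Lemmas \ref{lem:valid} and \ref{lem:deficiency}, it is a design with $d\le15c/32+c/32=c/2$. Observation \ref{obs:balance} and Lemma \ref{lem:gain} turn it into a balanced scheme with gain at least $r-c$ and $N\le K(2|\calS_0|)^P$ files. Finally $P=O(hr/c)$ and $\log(K/t)=O(\log(K/c))$, so the claimed bound follows from Lemma \ref{lem:seed}.
\end{proof}

\section{A Lower Bound for Arbitrary Shuffle Protocols}
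\label{sec:converse}

In this section the placement need not be balanced. We prove the following statement.

\begin{theorem}
\label{thm:converse}
Let $r\le K/2$ and $1/r\le\varepsilon\le1/32$. Every scheme in the model of Section \ref{sec:formulation} with
\[
L\le\frac{1+\varepsilon}{r+1}\Big(1-\frac rK\Big)
\]
satisfies $\displaystyle\log N\ge\frac{\log(K/r)}{2304\,\varepsilon}$.
\end{theorem}

A general protocol has no groups that we could count. Instead, we reveal the intermediate values one at a time, and give each a weight equal to the information that it adds about the transmissions. When the load is nearly optimal, these weights hardly change if we sort the values according to a random server. We can therefore afford to sort according to order $K/(r\varepsilon)$ servers, which divides the values into cells. Decodability then shows that a further server still splits a typical cell. Each of the sorting servers must thus contribute new entropy to the placement.

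The weights are the greedy vectors of Edmonds \cite{Edmonds70}, and the sorting procedure is radix sort. The last step is the familiar device of conditioning on random coordinates, as in \cite{RT12}.

\subsection{Information weights}

Let $\Omega=\{(k,n):k\notin T_n\}$ index the missing values, and let $M=|\Omega|=N(K-r)$. Choose $V_v$, $v\in\Omega$, independently and uniformly, and set the other intermediate values to zero. The concatenation $X$ of all messages is a function of these values. For server $k$, define
\[
W_k=\{(j,n)\in\Omega:k\in T_n\},\qquad D_k=\{(k,n):k\notin T_n\},\qquad A_k=W_k\cup D_k .
\]
The server knows the values in $W_k$ and demands those in $D_k$. Each element of $\Omega$ lies in exactly $r$ of the sets $W_k$, in one of the sets $D_k$, and in $r+1$ of the sets $A_k$.

For $A\subseteq\Omega$, write $V_A=(V_v)_{v\in A}$ and let $\phi(A)=I(X;V_A)$, measured in units. For $v\notin A$, independence gives
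\[
\phi(A\cup\{v\})-\phi(A)=1-H(V_v\mid X,V_A).
\]
This increment has three properties.
\begin{enumerate}
\item[(P1)] It lies in $[0,1]$.
\item[(P2)] It does not decrease when $A$ grows; that is, $\phi$ is supermodular.
\item[(P3)] It equals $1$ if $v\in D_k$ and $W_k\subseteq A$ for some $k$.
\end{enumerate}
In particular, $\phi(A_k)\ge|D_k|$. Put $R=\phi(\Omega)$ and $\Delta=(r+1)R-M$. As $R$ is at most the number $LKN$ of units sent, the hypothesis of Theorem \ref{thm:converse} gives $R\le(1+\varepsilon)M/(r+1)$. Using $r\varepsilon\ge1$, we obtain
\begin{equation}
\label{eq:params}
\Delta\le\varepsilon M,\qquad R\le\varepsilon M,\qquad rR\le2M.
\end{equation}

Let $\pi$ be a linear order on $\Omega$. The \emph{weight} $x^\pi(v)$ is the increment of $\phi$ when $v$ is added to the set of its predecessors. We write $x^\pi(A)=\sum_{v\in A}x^\pi(v)$, so that $x^\pi(\Omega)=R$ for every $\pi$. For two weight vectors, let
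\[
\dist(x,y)=\frac12\sum_v|x(v)-y(v)|=\sum_v\max\{x(v)-y(v),0\}.
\]

\subsection{Sorting by random servers}

To \emph{sort by $k$} is to move $A_k$ to the front of the order, keeping the relative order inside $A_k$ and inside its complement. Let $J=(j_1,\dots,j_m)$ be a sequence of independent, uniformly random servers, and put $\theta=m/K$. Let $\pi^J$ be the order obtained from $\pi$ by sorting by $j_1,\dots,j_m$ in turn.

\begin{lemma}
\label{lem:sort}
For every fixed order $\pi$,
\begin{equation}
\label{eq:slack}
\sum_{k=1}^K\big(x^\pi(A_k)-\phi(A_k)\big)\le\Delta,
\end{equation}
and $\E\,\dist(x^\pi,x^{\pi^J})\le\theta\Delta$.
\end{lemma}

\begin{proof}
We have $\sum_kx^\pi(A_k)=(r+1)R$ and $\sum_k\phi(A_k)\ge\sum_k|D_k|=M$. This gives \eqref{eq:slack}.

When we sort by $k$, an element of $A_k$ can only lose predecessors, and any other element can only gain them. By (P2), no weight in $A_k$ increases and no other weight decreases. The new total weight of $A_k$ is $\phi(A_k)$. The weight vector therefore moves by a distance of exactly $x^\pi(A_k)-\phi(A_k)$. Since \eqref{eq:slack} holds for every order, each of the $m$ steps has expected length at most $\Delta/K$, whatever the earlier steps were. The triangle inequality completes the proof.
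\end{proof}

Partition $\Omega$ into \emph{cells} according to membership in $A_{j_1},\dots,A_{j_m}$. In $\pi^J$ every cell is an interval, inside which the order agrees with $\pi$. The cells themselves appear in lexicographic order, with $j_m$ most significant. \emph{The order of the cells thus depends on $J$ but not on $\pi$.} This lets us compare different starting orders. For a cell $C$, let $E_C$ be the union of the cells before it, and define
\[
\phi_C(A)=\phi\big(E_C\cup(A\cap C)\big)-\phi(E_C).
\]

From now on, fix an order $\pi$ that does not depend on $J$. Write $x=x^\pi$ and $y=x^{\pi^J}$, and let
\[
\eta_C(A)=y(A\cap C)-\phi_C(A).
\]
By (P2), the function $\eta_C$ is nonnegative and submodular, and hence subadditive. Also by (P2), $\sum_C\phi_C(A)\ge\phi(A)$ for every $A$. So \eqref{eq:slack}, applied to $\pi^J$, gives
\begin{equation}
\label{eq:eta}
\sum_k\sum_C\eta_C(A_k)\le\Delta .
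\end{equation}

\subsection{Demands are matched by weight in the same cell}

The inequality $y(A_k)\ge\phi(A_k)\ge|D_k|$ says that the demand of a server is matched by weight on the values that it knows or wants. The next lemma shows that a constant fraction of this matching takes place within the cells.

\begin{lemma}
\label{lem:local}
Let $\Phi=\sum_k\sum_C\min\{|D_k\cap C|,\ y(A_k\cap C)\}$. Then
\[
\E\,\Phi\ge M/e-\Delta-(r+1)\theta\Delta .
\]
\end{lemma}

\begin{proof}
We treat a set $Z\subseteq[K]$ of servers at once. Let $W_Z$ and $A_Z$ be the unions of $W_k$ and of $A_k$ over $k\in Z$. For $k\in Z$ let $D_k^Z=D_k\setminus W_Z$, and let $D^Z$ be the union of these disjoint sets. Then $A_Z$ is the disjoint union of $W_Z$ and $D^Z$.

Choose an order $\tau$, depending only on $Z$, that lists $W_Z$ first and $D^Z$ next. By (P3), every element of $D^Z$ has weight $1$ under $\tau$. Under $\tau^J$, the total weight of $D^Z\cap C$ is $\phi_C(A_Z)-\phi_C(W_Z)$. Define
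\[
\delta_C=|D^Z\cap C|-\phi_C(A_Z)+\phi_C(W_Z).
\]
Then $\sum_C\delta_C\le\dist(x^\tau,x^{\tau^J})$, and Lemma \ref{lem:sort} shows that for every fixed $Z$,
\begin{equation}
\label{eq:delta}
\E\sum_C\delta_C\le\theta\Delta .
\end{equation}

Now fix $Z$, $J$ and a cell $C$. Let
\[
Z'=\{k\in Z:y(A_k\cap C)<|D^Z_k\cap C|\},\qquad Z''=Z\setminus Z',\qquad D'=\bigcup_{k\in Z'}D_k^Z .
\]
The set $A_{Z''}$ is contained in $W_Z\cup(D^Z\setminus D')$. So by (P1),
\[
\phi_C(A_{Z''})\le\phi_C(W_Z)+|(D^Z\setminus D')\cap C|=\phi_C(A_Z)+\delta_C-|D'\cap C| .
\]
Since $\eta_C$ is nonnegative and subadditive, it follows that
\begin{align*}
|D'\cap C|&\le\delta_C+y(A_Z\cap C)-y(A_{Z''}\cap C)+\eta_C(A_{Z''})\\
&\le\delta_C+\sum_{k\in Z'}y(A_k\cap C)+\sum_{k\in Z}\eta_C(A_k).
\end{align*}
Add $\sum_{k\in Z''}|D_k^Z\cap C|$ to both sides. By the choice of $Z'$, and since $D_k^Z\subseteq D_k$, we get
\begin{equation}
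\label{eq:cell}
|D^Z\cap C|\le\delta_C+\sum_{k\in Z}\Big(\min\{|D_k\cap C|,\ y(A_k\cap C)\}+\eta_C(A_k)\Big).
\end{equation}

Finally, let $Z$ contain each server with probability $\rho=1/(r+1)$, independently of the other servers and of $J$. A pair $(k,n)\in\Omega$ lies in $D^Z$ exactly when $k\in Z$ and $T_n\cap Z=\emptyset$. Hence $\E|D^Z|=\rho(1-\rho)^rM\ge\rho M/e$. The terms in parentheses in \eqref{eq:cell} do not depend on $Z$. Summing over $C$, taking expectations and using \eqref{eq:eta} and \eqref{eq:delta}, we obtain
\[
\rho M/e\le\theta\Delta+\rho\,\E\,\Phi+\rho\Delta .
\]
Dividing by $\rho$ proves the lemma.
\end{proof}

\subsection{Counting the files}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take $m=\lfloor K/(32r\varepsilon)\rfloor$. The argument of the floor is at least $2$, so
\begin{equation}
\label{eq:theta}
\frac1{64r\varepsilon}\le\theta\le\frac1{32r\varepsilon}\le\frac1{32}.
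\end{equation}

\emph{From values to files.} Let $\bar x(n)=\sum_{j\notin T_n}x(j,n)$ be the weight of file $n$ under $\pi$. Partition the files into \emph{classes} according to which of $j_1,\dots,j_m$ store them. For a class $\Gamma$ and a server $k$, put
\[
\mu_{k,\Gamma}=\min\Big\{\,|\{n\in\Gamma:k\notin T_n\}|,\ \sum_{n\in\Gamma:\,k\in T_n}\bar x(n)\Big\}.
\]
Let $D_J=D_{j_1}\cup\dots\cup D_{j_m}$. We modify the sum that defines $\Phi$ in three steps.
\begin{itemize}
\item Replacing $y$ by $x$ lowers it by at most $(r+1)\dist(x,y)$.
\item Replacing $A_k$ by $W_k$ then lowers it by at most $\sum_kx(D_k)=R$.
\item Replacing each cell $C$ by $C\setminus D_J$ then lowers it by at most $|D_J|+r\,x(D_J)$. The expectation of this quantity is at most $\theta(M+rR)\le3\theta M$.
\end{itemize}
Two pairs outside $D_J$ lie in the same cell if and only if their files lie in the same class. The modified sum is therefore at most $\sum_{k,\Gamma}\mu_{k,\Gamma}$. By Lemmas \ref{lem:sort} and \ref{lem:local}, together with \eqref{eq:params} and \eqref{eq:theta},
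\begin{equation}
\label{eq:mu}
\E\sum_{k,\Gamma}\mu_{k,\Gamma}\ge M\Big(\frac1e-2\varepsilon-2(r+1)\theta\varepsilon-3\theta\Big)\ge M\Big(\frac1e-\frac{2+3+3}{32}\Big)\ge\frac M9 .
\end{equation}

\emph{Entropy of the placement.} From here on, entropy is measured in bits. Draw a file $\mathbf n$ from the distribution
\[
\Pr[\mathbf n=n]=\frac1{2N}+\frac{\bar x(n)}{2R},
\]
which does not depend on $J$. Let $Y_k$ be the indicator of $k\in T_{\mathbf n}$, and let $Y_J=(Y_{j_1},\dots,Y_{j_m})$. For every fixed $J$ we have $H(Y_J)\le\log N$. Apply the chain rule and average over $J$. Since conditioning does not increase entropy,
\begin{equation}
\label{eq:chain}
\log N\ge\sum_{i=1}^m\frac1K\,\E\sum_kH(Y_k\mid Y_{j_1},\dots,Y_{j_{i-1}})\ge\theta\,\E\sum_kH(Y_k\mid Y_J).
\end{equation}

Fix $J$, $k$ and a class $\Gamma$. Let $\alpha=\Pr[\mathbf n\in\Gamma,\,Y_k=1]$ and $\beta=\Pr[\mathbf n\in\Gamma,\,Y_k=0]$. This class contributes at least $\alpha\log(1+\beta/\alpha)$ to $H(Y_k\mid Y_J)$, where the expression is $0$ if $\alpha=0$. It is nondecreasing in both $\alpha$ and $\beta$. By \eqref{eq:params},
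\[
\alpha\ge\frac{\mu_{k,\Gamma}}{2R}\ge\frac{r\mu_{k,\Gamma}}{4M},\qquad
\beta\ge\frac{\mu_{k,\Gamma}}{2N}\ge\frac{(K-r)\mu_{k,\Gamma}}{4M}.
\]
The contribution is thus at least $\frac{r\mu_{k,\Gamma}}{4M}\log\frac Kr$. Combining this with \eqref{eq:chain}, \eqref{eq:mu} and \eqref{eq:theta}, we conclude that
\[
\log N\ge\frac{\theta r}{36}\log\frac Kr\ge\frac{\log(K/r)}{2304\,\varepsilon}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose that $c\le r/128$, and let $\varepsilon=4c/r$. Then $1/r\le\varepsilon\le1/32$ and $(r+1)/(r-c)\le1+\varepsilon$. Theorem \ref{thm:converse} gives $\log N\ge\frac{r}{9216c}\log\frac Kr$. If $c>r/128$, then $10^{-4}r/c<1$. In this case it suffices to note that $rN/K$ is a positive integer in a balanced scheme, so that $N\ge K/r$.
\end{proof}

\section{Comparison With Other Schemes}

Table \ref{table:comparison} specializes Theorem \ref{thm:main} to a fixed integer $K/r\ge2$, so that the gain is of order $K$.

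\begin{table}[h]
\centering
\caption{Number of files for fixed $K/r$ and $K\to\infty$. Here $0<\gamma<1$ is fixed and $1/r\le\varepsilon\le1/2$.}
\label{table:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|}
\hline
Scheme & Gain & $\log N$ achieved & $\log N$ necessary (Theorem \ref{thm:main})\\
\hline
Li et al. \cite{LiMYA18} & $r$ & $\Theta(K)$ & $\Omega(K)$\\
Resolvable designs \cite{KR} & $r-1$ & $\Theta(K)$ & $\Omega(K)$\\
Proposed & $r-\log^6K$ & $O(K\log\log K/\log K)$ & $\Omega(K/\log^6K)$\\
Proposed & $r-K^\gamma$ & $K^{1-\gamma+o(1)}$ & $\Omega(K^{1-\gamma})$\\
Proposed & $(1-\varepsilon)r$ & $O(\varepsilon^{-1}\log^4(2/\varepsilon)\log K\log\log K)$ & $\Omega(\varepsilon^{-1})$\\
\hline
\end{tabular}
\end{table}

We note four further consequences.

\begin{itemize}
\item The loss can be paid in computation instead of communication. Let $c$ be a positive integer with $r+c\le K/2$, and map each file on $r+c$ servers. Theorem \ref{thm:main} gives a load of at most $\frac1r(1-\frac{r+c}K)$, which is below the loads of both \cite{LiMYA18} and \cite{KR} at computation load $r$. For fixed $K/r>2$ and $c=\lceil\log^6K\rceil$, the Map work grows by a factor $1+o(1)$ and the number of files falls from $2^{\Theta(K)}$ to $2^{o(K)}$.
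\item If $r$ divides $K$ and $2\le r\le K/2$, the lower bound and the scheme of \cite{KR} give $\log N^*(K,r,1)=\Theta(r\log(K/r))$. This holds uniformly in $K$ and $r$.
\item A balanced scheme with $N\le K^b$ and gain $r-c$, where $1\le c\le r-1$ and $r\le K/2$, must have $c\ge10^{-4}\,r\log(K/r)/(b\log K)$. If also $r\le K^{1-\delta}$, with $b$ and $\delta>0$ fixed, it therefore loses a constant fraction of the gain.
\item The proof of Theorem \ref{thm:converse} never uses the fact that the messages come from the servers. It applies verbatim to coded caching with distinct demands and an uncoded placement that is the same for all library files, when each subfile is cached by exactly $r$ users. For $r$ and $\varepsilon$ as in that theorem, a rate within a factor $1+\varepsilon$ of the rate $(K-r)/(r+1)$ of \cite{MN14} requires $(K/r)^{\Omega(1/\varepsilon)}$ subfiles under any delivery scheme.
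\end{itemize}

\section{Conclusions And Future Work}

We studied the number of files needed for the gain $r-c$ when every file is mapped on exactly $r\le K/2$ servers. Its logarithm is $r/c$ up to a factor $O(\log^5K\log\log K)$. The upper bound confines the inefficiency of a small design to a few positions of a long list. The lower bound rests on the stability of information weights under sorting, and covers every Shuffle protocol that delivers arbitrary intermediate values.

The polylogarithmic gap remains open. Because of it, our construction does not improve on resolvable designs for bounded $c$ or bounded $r$. For fixed $K/r$, subexponentially many files require $c\to\infty$, and $c=\log^6K$ suffices; it would be interesting to locate the threshold. Our converse also uses the fact that all files have the same number of copies. Extending it to placements in which only the average is $r$ is another natural problem.

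\appendix

\subsection*{Proof of Lemma \ref{lem:shuffle}}

Cut each chunk into $\gamma-1$ equal packets, and assign one packet to each of the servers that possess the chunk. Every server broadcasts the XOR of the $\gamma-1$ packets assigned to it. A receiver knows all terms of this XOR except the one from its own chunk, so it obtains one new packet from each other server. There are $\gamma$ transmissions, each of size $1/(\gamma-1)$. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:seed}}

Let $m=\lceil\log(6K/t)\rceil$, $b=\lceil8m\ln K\rceil$ and $\ell=2mb$. By Hoeffding's inequality, the inner product of two independent uniform vectors in $\{-1,1\}^\ell$ exceeds $b$ in absolute value with probability at most $2e^{-b^2/(2\ell)}\le2/K^2$. A union bound shows that there are $u_1,\dots,u_K\in\{-1,1\}^\ell$ with $|\langle u_j,u_k\rangle|\le b$ for all $j\ne k$.

From now on we compute modulo $2\ell$. Consider the arcs
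\[
\Lambda=\{0,\dots,\ell-1\}\qquad\text{and}\qquad\Lambda^+=\{-b,\dots,\ell-1+b\}
\]
in $\mathbb Z_{2\ell}$. For $z=(z_1,\dots,z_m)\in(\mathbb Z_{2\ell}^\ell)^m$, let
\[
T^*(z)=\{j\in[K]:\langle u_j,z_i\rangle\in\Lambda^+\text{ for all }i\in[m]\}.
\]
If $z$ is uniform and $j$ is fixed, the $m$ inner products are independent and uniform. Hence
\[
\E|T^*(z)|=K\,2^{-m}(1+1/m)^m\le et/6<t/2 .
\]
Let the files be those $z$ with $|T^*(z)|\le t$. By Markov's inequality there are at least $(2\ell)^{\ell m}/2$ of them. For each one, let $T_0(z)$ be any $t$-element subset of $[K]$ containing $T^*(z)$.

The set of labels is $(\mathbb Z_{2\ell}^\ell\times\{0,1\})^m$. For $k\notin T_0(z)$, put $\omega_i=0$ if $\langle u_k,z_i\rangle\in\Lambda$ and $\omega_i=1$ otherwise, and define
\[
\lambda_0(z,k)=(s_i,\omega_i)_{i\in[m]},\qquad s_i=z_i+\omega_iu_k .
\]
Since $\langle u_k,u_k\rangle=\ell$, we have $\langle u_k,s_i\rangle\in\Lambda$ for every $i$.

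Suppose that $(z',k')$ has the same label as $(z,k)$. If $k'=k$, then $z'_i=s_i-\omega_iu_k=z_i$ for all $i$. If $k'\ne k$, then for every $i$,
\[
\langle u_{k'},z_i\rangle=\langle u_{k'},s_i\rangle-\omega_i\langle u_{k'},u_k\rangle\in\Lambda^+,
\]
so $k'\in T_0(z)$. We have thus defined a $(K,t)$ multicast design. As $2^m\le12K/t$, its mean group size is at least
\[
\frac{K-t}{2\cdot2^m}\ge\frac t{48}.
\]
Observation \ref{obs:balance} makes it balanced, with $|\calF_0|\le|\calS_0|=K2^m(2\ell)^{\ell m}$. Finally, $m=O(\log(K/t))$, $\ell=O(m^2\log K)$ and $\log(2\ell)=O(\log\log K)$, which gives the stated bound. \hfill$\square$

\end{document}
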